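\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{The Sharp Interpolation Threshold of Two-layer ReLU Networks on Random Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the width that a two-layer ReLU network needs in order to fit arbitrary real labels exactly on $n$ random inputs in $\RR^d$. Counting parameters shows that $n/(d+1)$ neurons are necessary, and the known constructions exceed this number by a constant factor. We prove that $(1+o(1))\,n/(d+1)$ neurons suffice. This holds for every input density in every fixed dimension $d\ge2$, and for Gaussian inputs uniformly in $d\ge 2$ as $n/d\to\infty$.
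\end{abstract}

\section{Introduction}

Let $X=(x_1,\dots,x_n)$ be inputs in $\RR^d$ and let $y\in\RR^n$ be a vector of labels. A two-layer ReLU network of width $m$ is a function
\begin{equation}\label{eqn:net}
f(x)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot x+c_j),\qquad \sigma(t)=\max(t,0),
\end{equation}
and it \emph{fits} $y$ if $f(x_i)=y_i$ for every $i$. The object of this paper is the interpolation width
\[
W(X):=\min\{m:\ \text{every } y\in\RR^n \text{ is fitted by a network of width } m\}.
\]
We write $W_0(X)$ for the same quantity when the networks are required to be bias-free, that is, when all $c_j=0$. Thus $W\le W_0$. Both are taken to be $\infty$ if no width suffices, and $0$ if there are no inputs.

There is a simple lower bound. By homogeneity we may take $a_j=\pm1$, so the labels that can be fitted with width $m$ form a finite union of Lipschitz images of $\RR^{m(d+1)}$. If $m(d+1)<n$, they form a null set. Hence, for all inputs,
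\begin{equation}\label{eqn:lower}
W(X)\ge \frac{n}{d+1}.
\end{equation}
We ask whether \eqref{eqn:lower} is asymptotically an equality, so that each free parameter stores one real label. We answer this question for two models of the inputs.

\paragraph*{The fixed-dimensional model.}
The dimension $d\ge2$ is fixed and $n\to\infty$. The inputs are drawn independently from a distribution with a density. No smoothness, moment or support condition is placed on the density.

\paragraph*{The high-dimensional model.}
Both $d$ and $n/d$ are large, with no further relation between them. The inputs are independent and nonzero, and their directions $x_i/\|x_i\|$ are uniform on the sphere. Standard Gaussian inputs and uniform inputs on a sphere are the main examples.

\medskip
The question goes back to Baum \cite{baum}, who fitted binary labels on inputs in general position with $\lceil n/d\rceil$ threshold units. Related results for ReLU and for deeper networks are in \cite{yun,vershynin}. For real labels and two ReLU layers, Bubeck, Eldan, Lee and Mikulincer \cite{belm} proved that $W(X)\le4\lceil n/d\rceil$ in general position. A small change to their construction gives $2\lceil n/(d+1)\rceil$, see Remark~\ref{rem:doubling}. For random inputs, the neural tangent kernel gives interpolation with $n/d$ neurons up to logarithmic factors \cite{montanari}.

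For activations that are analytic and non-polynomial near some point, Madden and Thrampoulidis \cite{mt}, following \cite{zhang}, showed that an even width $m\ge 2n/d$ suffices for generic inputs. Madden \cite{madden} treats deeper networks with such activations. In these works, as in Remark~\ref{rem:doubling}, a factor of two is lost because neurons are used in pairs: the difference of two nearly equal neurons imitates the derivative of one, and half of the weights are spent on the cancellation. To our knowledge, it was not known whether this factor can be avoided for ReLU networks of large width.

We show that on random inputs it can. Our results are as follows.
\begin{itemize}
\item In the fixed-dimensional model, $W(X)=(1+o(1))\,n/(d+1)$ with high probability (Theorem~\ref{thm:fixed}). The same holds for arbitrary bounded inputs perturbed by noise of any fixed size (Corollary~\ref{cor:smoothed}).
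\item In the high-dimensional model, the same asymptotics hold even for bias-free networks (Theorem~\ref{thm:high}). The relative excess over \eqref{eqn:lower} is
$O\big(d^{-1/2}+\ln\ln(n/d)/\ln(n/d)\big)$.
\item For every nondegenerate Gaussian distribution, $W(X)=(1+o(1))\,n/(d+1)$ as $n/d\to\infty$, uniformly in $d\ge2$ (Corollary~\ref{cor:gauss}).
\end{itemize}
The transition is therefore sharp. Below width $n/(d+1)$ almost no label vector can be fitted, and slightly above it all of them can. The condition $d\ge2$ is necessary: on the line, labels of alternating sign force $n-2$ kinks, about twice the number in \eqref{eqn:lower}.

Both proofs use \emph{blocks}. A block is a group of inputs in a very thin slab, arranged so that a nearly optimal number of neurons can fit any labels on it while vanishing at the inputs outside the slab. A given slab is unlikely to contain a block, but for $d\ge 2$ there are many slabs. We do not search through them. Instead we show that the sample can be replaced by one assembled from independent blocks, with little effect on the width. This combines the planting method \cite{achlioptas} with Marton's transportation method \cite{marton}, and it plays the role that R\"odl's nibble \cite{rodl} plays in packing problems.

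The inputs that are left over are handled by a second network fitted to the residual. E, Ma and Wu \cite{emw} use such a correction to bound the path norm of an exact interpolant. Here the residual is sparse rather than small, and the correction is paid for in neurons. The next definition records this cost.

\begin{definition}[Relaxed width]
For $d\ge2$ let $\kappa:=3/(d-1)$, so that $\kappa\le 9/(d+1)$. Set
\[
\Phi(X):=\min_{S\subseteq[n]}\big\{W(X_S)+\kappa\,(n-|S|)\big\},
\]
where $X_S=(x_i)_{i\in S}$. Define $\Phi_0$ in the same way from $W_0$.
\end{definition}

The fluctuations of $\Phi$ will be controlled by the bounded differences inequality.

\begin{theorem}[McDiarmid \cite{mcdiarmid}; see also Section 6.1 of \cite{blm}]\label{thm:mcd}
Let $\Psi$ be a measurable function of $N$ independent random variables that changes by at most $\kappa$ when one of them is changed. Then, for $\lambda\in\RR$ and $t>0$,
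\[
\ln\EE e^{\lambda(\Psi-\EE\Psi)}\le\frac{\lambda^2N\kappa^2}{8},\qquad
\PP(\Psi\ge\EE\Psi+t)\le\exp\Big(-\frac{2t^2}{N\kappa^2}\Big).
\]
\end{theorem}

\paragraph*{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\KL$ for relative entropy, and $\mu^N$ for the $N$-fold product of $\mu$. We set $\sgn0=0$. Linear functions have no constant term, while affine functions may have one. For nonzero vectors $w,w'$, the sine of the angle between them is $\sin(w,w')$. It is a metric on the set of lines through the origin.

\section{The planted model}

Let $\mu$ be a distribution on $\RR^d$ and $\nu$ a distribution on $(\RR^d)^L$. A draw from $\nu$ is called a block. For $bL\le n$, the \emph{planted sample} $X^{(b)}$ consists of $b$ blocks and $n-bL$ draws from $\mu$, all independent. In particular $X^{(0)}\sim\mu^n$. For $N\ge L$, let $\nu^{[N]}$ be the law of one block and $N-L$ independent draws from $\mu$, listed in uniformly random order.

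The following theorem allows us to plant many blocks after analyzing only one. Everything in this section that concerns $(W,\Phi)$, apart from Remark~\ref{rem:doubling}, holds for $(W_0,\Phi_0)$ with the same proof.

\begin{theorem}\label{thm:plant}
Let $\beta>0$. Suppose that $\KL(\nu^{[N]}\,\|\,\mu^N)\le2\beta^2L^2/N$ for all $N=n-jL$ with $0\le j<b$. Then
\[
\EE\,\Phi(X^{(0)})\le\EE\,\Phi(X^{(b)})+\beta\kappa n .
\]
\end{theorem}

We begin with two elementary identities. The first is the one used in \cite{belm}, and the second is a ReLU version of Baum's slab construction.

\begin{lemma}\label{lem:gate}
Let $h,\ell$ be affine functions and let $Z\subset\RR^d$ be finite. For all large $\lambda$,
\begin{align}
\sigma(\lambda h+\ell)-\sigma(\lambda h)&=\ell\,\one\{h>0\}&&\text{on } Z\setminus\{h=0\},\label{eqn:gate}\\
\sigma(\lambda h+\ell)+\sigma(\lambda h-\ell)-2\sigma(\lambda h)&=|\ell|\,\one\{h=0\}&&\text{on } Z.\label{eqn:spike}
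\end{align}
\end{lemma}
\begin{proof}
For large $\lambda$, both $\lambda h+\ell$ and $\lambda h-\ell$ have the sign of $h$ on $Z\setminus\{h=0\}$. Where $h=0$, use $\sigma(\ell)+\sigma(-\ell)=|\ell|$.
\end{proof}

\begin{remark}\label{rem:doubling}
Suppose that the inputs are in general position. Sort them along a generic direction and cut the list into consecutive groups of at most $d+1$ points. By \eqref{eqn:gate}, two neurons fit the current residual on one group and vanish on the earlier groups. Hence $W(X)\le2\lceil n/(d+1)\rceil$.
\end{remark}

\begin{lemma}\label{lem:phi}
The function $\Phi$ is bounded, Borel and symmetric, and it changes by at most $\kappa$ when one input is changed. Suppose that $n\ge d$, that the inputs are independent, and that almost surely any $d$ of them are linearly independent. Then, for every $\varepsilon>0$, with probability at least $1-e^{-\varepsilon^2n/162}$,
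\begin{equation}\label{eqn:conc}
W(X)\le\EE\,\Phi(X)+6+\frac{\varepsilon n}{2(d+1)} .
\end{equation}
\end{lemma}
\begin{proof}
Symmetry and the bounds $0\le\Phi\le\kappa n$ are immediate. The sets $\{X:W(X_S)\le m\}$ are semialgebraic, so $\Phi$ is Borel. If $x_i$ is changed, remove $i$ from an optimal set $S$. This does not increase $W(X_S)$, so $\Phi$ increases by at most $\kappa$.

We next show that $W(X)\le\Phi(X)+6$ if any $d$ inputs are linearly independent. Let $S$ be optimal and let $y$ be given. Fit $y$ on $S$ with $W(X_S)$ neurons. The residual is supported on at most $n-|S|$ inputs. Split these into groups of at most $d-1$ points, so that the residual has constant sign on each group. At most $(n-|S|)/(d-1)+2$ groups are needed.

The span of a group contains no other input. Hence there is a linear function $h$ that vanishes on the group and at no other input. There is also a linear function $\ell$ that equals the residual on the group. By \eqref{eqn:spike}, three bias-free neurons remove the residual on the group without changing the value at any other input. This proves $W\le\Phi+6$. Now \eqref{eqn:conc} follows from Theorem~\ref{thm:mcd} and $\kappa\le9/(d+1)$.
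\end{proof}

\paragraph*{Proof of Theorem \ref{thm:plant}}
We compare $X^{(j)}$ with $X^{(j+1)}$. Fix the first $j$ blocks, and let $\Psi$ be $\Phi$ as a function of the other $N=n-jL$ inputs. By symmetry, the two conditional expectations of $\Phi$ are $\EE_Q\Psi$ and $\EE_P\Psi$, where $Q=\mu^N$ and $P=\nu^{[N]}$. The variational inequality $\EE_PF\le\KL(P\|Q)+\ln\EE_Qe^F$ and Theorem~\ref{thm:mcd} give
\[
\lambda(\EE_P\Psi-\EE_Q\Psi)\le\KL(P\|Q)+\frac{\lambda^2N\kappa^2}{8}\qquad\text{for all }\lambda\in\RR .
\]
Optimizing in $\lambda$ yields $|\EE_P\Psi-\EE_Q\Psi|\le\kappa\sqrt{N\KL(P\|Q)/2}\le\beta\kappa L$. Average over the first $j$ blocks and sum over $j<b$.
\qed

\medskip
The hypothesis of Theorem~\ref{thm:plant} will be checked by a second moment computation.

\begin{lemma}\label{lem:second}
Suppose that $\nu$ has density $q$ with respect to $\mu^L$. Let $M_l$ be an upper bound for $\EE_{\mu^N}[q(X_I)q(X_{I'})]$ over all ordered $L$-tuples $I,I'$ of distinct indices that have exactly $l$ indices in common. If $\gamma\ge 0$ and $M_l\le(1+\gamma)^l$ for $0\le l\le l_0$, then
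\[
\KL(\nu^{[N]}\,\|\,\mu^N)\le\frac{\gamma L^2}{N}+\sum_{l_0<l\le L}\binom Ll\Big(\frac LN\Big)^lM_l .
\]
\end{lemma}
\begin{proof}
Let $I,I'$ be independent uniformly random tuples, and let $H$ be the number of common indices. The density of $\nu^{[N]}$ is $q_N(X)=\EE_I\,q(X_I)$. By Jensen's inequality, the relative entropy is at most $\ln\EE_{\mu^N}q_N^2\le\ln\EE M_H$. We have
\[
\PP(H=l)\le\EE\binom Hl\le\binom Ll\Big(\frac LN\Big)^l,
\qquad
\EE(1+\gamma)^H=\sum_l\gamma^l\,\EE\binom Hl\le e^{\gamma L^2/N}.
\]
The claim follows because $\ln(e^s+t)\le s+t$ for $s,t\ge0$.
\end{proof}

\section{The fixed-dimensional model}

\begin{theorem}\label{thm:fixed}
Let $d\ge2$, and let $x_1,\dots,x_n$ be independent draws from a distribution on $\RR^d$ with a density. For every $\varepsilon>0$ there is an $n_0$, depending only on $\varepsilon$ and the distribution, such that for $n\ge n_0$, with probability at least $1-e^{-\varepsilon^2n/162}$,
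\[
\frac n{d+1}\le W(X)\le(1+\varepsilon)\frac n{d+1}.
\]
\end{theorem}

The first step is to find one open set of configurations on which every parameter of $k$ neurons is used. In this section we write a point of $\RR^d$ as $z=(z',t)$, with $z'\in\RR^{d-1}$ and $t\in\RR$.

\begin{lemma}\label{lem:template}
Let $d,k\ge2$ and $L=k(d+1)$. There are open balls $U_1,\dots,U_L\subset\RR^d$, whose projections to $\RR^{d-1}$ are at positive distance from one another, with the following property. For every $R>0$ there is an $A>0$ such that, for all $z_i\in U_i$, all $y\in\RR^L$ and every finite set
\[
Z\subset\{(z',t):\ \|z'\|\le R,\ |t|>A\},
\]
some network of width $k+4$ takes the value $y_i$ at $z_i$ for each $i$ and vanishes on $Z$.
\end{lemma}
\begin{proof}
Let $s$ denote the first coordinate of $z'$. For $j\in[k]$, put $h_j(z)=t+js$ and $H_j=\{h_j=0\}$. Let
\[
F=\sum_{j=1}^k|h_j|,\qquad P=\{F=1\}\setminus\bigcup_jH_j .
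\]
For $z\in P$, the gradient of $F(z)$ with respect to the coefficients of $h_1,\dots,h_k$, regarded as affine functions, is
\[
J(z)=\big(\sgn(h_j(z))\,(z,1)\big)_{j\in[k]}\in\RR^L .
\]
We claim that these vectors span $\RR^L$. Equivalently, we must show that if $\ell_1,\dots,\ell_k$ are affine and
\begin{equation}\label{eqn:relation}
\sum_{j=1}^k\sgn(h_j)\,\ell_j=0\quad\text{on } P,
\end{equation}
then all $\ell_j$ are zero.

Fix $j$, and let $z\in H_j$ satisfy $F(z)=1$. On $H_j$ we have $h_l=(l-j)s$. Thus $|s|=1/\sum_l|l-j|$, and $z$ lies on no other $H_l$. Increase or decrease the last coordinate of $z$ slightly, and rescale so that $F=1$. This gives points of $P$ that converge to $z$ from the two sides of $H_j$. Taking both limits in \eqref{eqn:relation} and subtracting gives $\ell_j(z)=0$. The points $z$ under consideration form two distinct parallel $(d-2)$-dimensional flats in $H_j$, so their affine span is $H_j$. Hence $\ell_j=\alpha_jh_j$ for some $\alpha_j\in\RR$.

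Now \eqref{eqn:relation} says that $\sum_j\alpha_j|h_j|=0$ on $P$. By homogeneity and continuity this holds on all of $\RR^d$. The hyperplanes $H_j$ are distinct, so their kinks cannot cancel, and every $\alpha_j$ is zero. This proves the claim.

Choose $z_1^0,\dots,z_L^0\in P$ such that the $J(z_i^0)$ form a basis. By the implicit function theorem, for every $(z_i)$ in a neighborhood of $(z_i^0)$ and every $y$ in a neighborhood of $0$, there are affine functions $\tilde h_j$, with all coefficients within $1/2$ of those of $h_j$, such that
\[
\sum_{j=1}^k|\tilde h_j(z_i)|-1=y_i,\qquad i\in[L].
\]
The first neighborhood contains a configuration with distinct projections to $\RR^{d-1}$. Let the $U_i$ be small balls around its points.

Since networks can be multiplied by constants, it is enough to treat small $y$. The coefficient of $t$ in $\tilde h_j$ is at least $1/2$, and the other coefficients are bounded. We can therefore choose $A$, independently of $(z_i)$ and $y$, so that $|t|<A$ on every $U_i$ and every $\tilde h_j$ has the sign of $t$ when $\|z'\|\le R$ and $|t|>A$. With $\ell_\pm=\pm\sum_j\tilde h_j-1$, consider
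\[
2\sum_{j=1}^k\sigma(\tilde h_j)+\ell_-\one\{t>-A\}-\ell_+\one\{t>A\}.
\]
This function equals $\sum_j|\tilde h_j|-1$ at each $z_i$, and it vanishes on $Z$. By \eqref{eqn:gate}, each of the last two terms is realized on these finitely many points by two neurons.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm:fixed}}
In view of \eqref{eqn:lower} and Lemma~\ref{lem:phi}, it suffices to show that
\begin{equation}\label{eqn:limsup}
\limsup_{n\to\infty}\frac{\EE\,\Phi(X)}{n}\le\frac1{d+1}.
\end{equation}
Fix $k\ge2$ and $\eta\in(0,1)$, and take $L$ and $U_i$ from Lemma~\ref{lem:template}. The constants in $O(\cdot)$ below may depend on $d$, $k$, $\eta$ and the distribution, but not on $n$.

\emph{A regular density.} Choose a continuous, compactly supported probability density $p_0$ within total variation distance $\eta$ of the given one. Let $\Omega$ be a closed ball containing all points within distance $1$ of its support, and let $\mu$ have density
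\[
p=\frac{1}{1+\eta}\Big(p_0+\frac{\eta}{|\Omega|}\one_\Omega\Big).
\]
Then $\mu$ is within distance $2\eta$ of the given distribution. Coupling the inputs one by one gives
\begin{equation}\label{eqn:tv}
\EE\,\Phi(X)\le\EE\,\Phi(X^{(0)})+2\eta\kappa n .
\end{equation}
Choose $\rho_0\in(0,1]$ such that $|p_0(x)-p_0(\tilde x)|\le\eta/|\Omega|$ whenever $\|x-\tilde x\|\le\rho_0$.

\emph{The blocks.} Let $n\ge3$ and $\delta=1/(n\ln n)$. Draw $\xi$ from $p_0$, $v$ uniformly from the unit ball of $\RR^{d-1}$, and $z_i$ uniformly from $U_i$, all independently. Let $\nu$ be the law of $(Tz_1,\dots,Tz_L)$, where $T$ is the invertible affine map
\[
T(z',t)=\xi+\rho\,(z',\ v\cdot z'+\delta t).
\]
The constant $\rho>0$ is independent of $n$ and so small that $\|Tz_i-\xi\|\le\rho_0$ always holds. In particular, every point of a block lies in $\Omega$.

\emph{The cost of planting.} The vector $Tz_i-\xi$ is independent of $\xi$. Hence $Tz_i$ has a density bounded by $p_0+\eta\one_\Omega/|\Omega|=(1+\eta)p$.

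Any two points of a block have joint density $O(1)$. To see this, write
\[
Tz_j-Tz_i=\rho\,\big(z_j'-z_i',\ v\cdot(z_j'-z_i')+\delta(t_j-t_i)\big).
\]
The first component has a bounded density. Given $z_i$ and $z_j$, so does the second, because $\|z_j'-z_i'\|$ is bounded away from zero. Given $z_i$, $z_j$ and $v$, so does $Tz_i$, because $p_0$ is bounded.

Given $\xi$, $v$, $z_i$ and $z_j$, the remaining points are independent with densities $O(1/\delta)$. Therefore any $l\ge2$ points of a block have joint density $O(\delta^{2-l})$. The same bound holds relative to $\mu^l$, since $p$ is bounded below on $\Omega$.

After the unshared inputs are integrated out, $\EE[q(X_I)q(X_{I'})]$ is the $\mu^l$-integral of a product of two $l$-point marginal densities. It is at most the supremum of either one. So in Lemma~\ref{lem:second} we may take $M_0=1$, $M_1=1+\eta$ and $M_l=O(\delta^{2-l})$ for $l\ge2$. For large $n$ and $\eta n\le N\le n$ this gives
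\[
\KL(\nu^{[N]}\,\|\,\mu^N)\le\frac{\eta L^2}N+O\Big(\frac{(\ln n)^{L-2}}{n^2}\Big)\le\frac{2\eta L^2}N .
\]
Thus Theorem~\ref{thm:plant} applies with $b=\lfloor(1-\eta)n/L\rfloor$ and $\beta=\sqrt\eta$.

\emph{Fitting the planted sample.} Take $A$ from Lemma~\ref{lem:template} for $R=\operatorname{diam}(\Omega)/\rho$. The \emph{slab} of a block is $\Omega\cap T(\{|t|\le A\})$, and its volume is $O(\delta)$. Let $S$ consist of the block points that lie in the slab of no other block. Different blocks are independent and their points have bounded densities. Hence the expected number of block points outside $S$ is $O(n^2\delta)=o(n)$, and $\EE(n-|S|)\le\eta n+o(n)$.

If $x\in\Omega$ is outside the slab of a block, then $T^{-1}x=(z',t)$ satisfies $\|z'\|\le R$ and $|t|>A$. Composing the network of Lemma~\ref{lem:template} with $T^{-1}$, we can fit any labels on this block with $k+4$ neurons while vanishing at all other points of $S$. Adding these networks shows that $W(X^{(b)}_S)\le b(k+4)$. Together with \eqref{eqn:tv} and Theorem~\ref{thm:plant}, this yields
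\[
\limsup_{n\to\infty}\frac{\EE\,\Phi(X)}n\le\frac{k+4}{k(d+1)}+\kappa\,(3\eta+\sqrt\eta).
\]
Letting $k\to\infty$ and $\eta\to0$ proves \eqref{eqn:limsup}.
\qed

\begin{corollary}\label{cor:smoothed}
Let $d\ge2$ and $x_i=\bar x_i+\zeta_i$, where the $\bar x_i$ are arbitrary fixed points of the unit ball and the $\zeta_i$ are independent draws from a distribution with a density. Then the conclusion of Theorem~\ref{thm:fixed} holds, with $n_0$ depending only on $\varepsilon$ and the noise distribution.
\end{corollary}
\begin{proof}
Fix $\eta>0$. Translation is continuous in $L^1$. Hence there is a finite set $V$, independent of $n$, such that each $\bar x_i$ can be moved to a point of $V$ while changing the law of $x_i$ by at most $\eta$ in total variation. Fix also a finite $\eta$-net, in total variation, of the probability measures on $V$. Let $\pi$ be the member nearest to the empirical measure of the moved centers.

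After reordering, $n$ independent draws from $\pi$ agree with the moved centers in all but an expected $\eta n+O(\sqrt n)$ places. By Lemma~\ref{lem:phi}, $\EE\Phi(X)$ is therefore within $\kappa(2\eta n+O(\sqrt n))$ of its value for independent draws from the convolution of $\pi$ with the noise distribution. Apply \eqref{eqn:limsup} to these finitely many densities and let $\eta\to0$. This gives \eqref{eqn:limsup} uniformly in the centers, and Lemma~\ref{lem:phi} completes the proof.
\end{proof}

\section{The high-dimensional model}

The argument of the previous section gives no useful bound on $n_0$ when $d$ is large. In that case the difference between $d-2$ and $d+1$ inputs per neuron is negligible. This lets us use a simpler block, whose second moment can be estimated uniformly in $d$.

\begin{theorem}\label{thm:high}
There is a universal constant $C$ with the following property. Let $d\ge4$ and $k\ge2$ be integers, and let $n\ge(4k)^{24k}d$. Let $x_1,\dots,x_n$ be independent nonzero random vectors in $\RR^d$ whose directions are uniform on the sphere. Then, for every $\varepsilon>0$, with probability at least $1-e^{-\varepsilon^2n/162}$,
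\[
\frac n{d+1}\le W(X)\le W_0(X)\le\Big(1+\frac Ck+\frac C{\sqrt d}+\varepsilon\Big)\frac n{d+1}.
\]
\end{theorem}

Taking $k$ as large as allowed and $\varepsilon=1/k$ gives the rate stated in the introduction.

The blocks will lie on $k$ hyperplanes that are ordered like the pages of a slightly open book. Given linear functions $h_0,\dots,h_{k+1}$, we say that a point $x$ has \emph{level} $j\in[k]$ if one of the two points $\tilde x=\pm x$ satisfies
\begin{equation}\label{eqn:level}
\sgn h_l(\tilde x)=\sgn(j-l)\qquad\text{for } l=0,\dots,k+1 .
\end{equation}
We call $x$ \emph{exterior} if the values $h_l(x)$ are all positive or all negative.

\begin{lemma}\label{lem:chain}
For $j\in[k]$, let $G_j$ be a linearly independent set of points of level $j$. Let $Z$ be a finite set of exterior points. Then any labels on $G_1\cup\dots\cup G_k$ are fitted by a bias-free network of width $k+3$ that vanishes on $Z$.
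\end{lemma}
\begin{proof}
The network we construct will be an even function. We may therefore assume that \eqref{eqn:level} holds with $\tilde x=x$ on each $G_j$. Start with $f_0=-\sigma(\lambda_0h_0)$, where $\lambda_0>0$ is so large that the residual $y-f_0$ is positive on $G_1$.

Suppose that $f_{j-1}$ fits $G_1,\dots,G_{j-1}$ and that $y-f_{j-1}$ has sign $(-1)^{j-1}$ on $G_j$. Choose a linear function $\ell_j$ equal to $|y-f_{j-1}|$ on $G_j$, and put
\[
f_j=f_{j-1}+(-1)^{j-1}\sigma(\lambda_jh_j+\ell_j).
\]
Since $h_j=0$ on $G_j$, this fits $G_j$ for every $\lambda_j$. Take $\lambda_j$ so large that $\lambda_jh_j+\ell_j$ has the sign of $h_j$ on $Z$ and on all other groups. The new neuron then vanishes on $G_1,\dots,G_{j-1}$. If $j<k$, then $h_j>0$ on $G_{j+1}$, so by increasing $\lambda_j$ we also ensure that $y-f_j$ has sign $(-1)^j$ there.

After $k$ steps, $f_k=\sum_{j=0}^k a_j\sigma(g_j)$ fits all groups, where $a_j=\pm1$ and the $g_j$ are linear. Let $\ell=\sum_ja_jg_j$ and set
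\[
f=f_k+\sigma(\lambda h_{k+1})-\sigma(\lambda h_{k+1}+\ell).
\]
For large $\lambda$, the two new pre-activations have the sign of $h_{k+1}$ on $Z$ and on all groups. In particular the new neurons vanish on the groups. The signed sum of all $k+3$ pre-activations is identically zero. Since $\sigma(t)-\sigma(-t)=t$, it follows that $f$ is even. It also follows that $f$ vanishes on $Z$, where the neurons are either all active or all inactive.
\end{proof}

We now define the law of a block. Let $d,k,n$ be as in Theorem~\ref{thm:high}, let $\mu$ be the standard Gaussian distribution, and set
\begin{equation}\label{eqn:scales}
L=k(d-2),\qquad \delta=\frac d{kn},\qquad \tau=\frac\delta{k^2},\qquad \Delta=(k+2)\delta .
\end{equation}
Then $\delta\le(4k)^{-24k}$ and $\Delta\le1/4$. Draw $u$ and $v$ uniformly from the unit sphere and $\zeta_0,\dots,\zeta_{k+1}$ uniformly from the unit ball, all independently. Put
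\[
w_j=u-j\delta v+\tau\zeta_j,\qquad h_j(x)=w_j\cdot x,\qquad j=0,\dots,k+1 .
\]
Each $w_j$ has a rotation-invariant law, and $\sin(w_j,u)\le\|w_j-u\|\le\Delta$. Given these vectors, a block consists of $k$ independent groups, where the $j$-th group contains $d-2$ independent standard Gaussian vectors in the hyperplane $w_j^\perp$. This defines $\nu$.

\begin{lemma}\label{lem:moments}
Let $d\ge4$, let $u,u'$ be independent and uniform on the unit sphere, and let $\zeta$ be uniform in the unit ball of $\RR^d$. Let $l\ge0$ be an integer.
\begin{enumerate}
\item[(a)] $\EE\sin(u,u')^{-l}\le(1+4/d)^l$ if $l\le d/2$, and $\EE\sin(u,u')^{-(d-2)}\le d$.
\item[(b)] $\EE\dist(\zeta,\Lambda)^{-l}\le d^2$ for every affine line $\Lambda$, if $l\le d-2$.
\item[(c)] For a unit vector $x$, the density of $u\cdot x$ is at most $\sqrt d$.
\item[(d)] If $A,B$ are centered and jointly Gaussian with standard deviations $s_A>0$ and $s_B$, then $\PP(|A|\le|B|)\le2s_B/s_A$.
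\end{enumerate}
\end{lemma}
\begin{proof}
The Wallis integrals $I_r=\int_0^\pi\sin^r\theta\,d\theta$ decrease in $r$ and satisfy $I_{r-1}/I_{r+1}=1+1/r$ and $I_rI_{r+1}=2\pi/(r+1)$. Hence
\[
\frac{I_{r-1}}{I_r}\le1+\frac1r,\qquad I_r\ge\sqrt{\frac{2\pi}{r+1}} .
\]
The angle between $u$ and $u'$ has density $\sin^{d-2}\theta/I_{d-2}$, so $\EE\sin(u,u')^{-l}=I_{d-2-l}/I_{d-2}$. For $l\le d/2$, this is a product of $l$ ratios $I_{r-1}/I_r$ with $r\ge d/2-1\ge d/4$. For $l=d-2$, it equals $\pi/I_{d-2}\le d$. This proves (a). The density in (c) is $(1-t^2)^{(d-3)/2}/I_{d-2}\le\sqrt d$.

The points of the unit ball within distance $t$ of $\Lambda$ lie in a cylinder of radius $t$ and length $2$. The ratio of the volumes of the unit balls in $\RR^d$ and $\RR^{d-1}$ is $I_d$. Therefore $\PP(\dist(\zeta,\Lambda)\le t)\le2t^{d-1}/I_d\le d\,t^{d-1}$. Integrating this bound gives
\[
\EE\dist(\zeta,\Lambda)^{-l}\le1+\frac{dl}{d-1-l}\le d^2 .
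\]

For (d) we may assume that $s_B\le s_A/2$. Write $B=\alpha A+B'$ with $B'$ independent of $A$. Then $|\alpha|\le1/2$ and $\EE|B'|\le s_B$. The event implies $|A|\le2|B'|$, which has probability at most $4s_B/(\sqrt{2\pi}\,s_A)$.
\end{proof}

The next lemma is the main estimate of this section. It is based on pairwise correlations of Gaussians with a hidden direction, a device also used in \cite{dks}.

\begin{lemma}\label{lem:kl}
For $n/k\le N\le n$, we have $\KL(\nu^{[N]}\,\|\,\mu^N)\le8L^2/(dN)$.
\end{lemma}
\begin{proof}
For $\alpha\in(0,1)$ and $w\ne0$, let $\varphi_w$ be the density with respect to $\mu$ of the centered Gaussian with covariance $\mathrm{Id}-\alpha ww^T/\|w\|^2$. Define $\nu_\alpha$ like $\nu$, but draw the points of group $j$ from $\varphi_{w_j}\mu$. As $\alpha\to1$, $\nu_\alpha^{[N]}$ converges weakly to $\nu^{[N]}$. Relative entropy is weakly lower semicontinuous, so it suffices to prove the bound for each $\nu_\alpha$.

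A Gaussian integral gives
\[
\EE_\mu[\varphi_w\varphi_{w'}]=\Big(1-\alpha^2\frac{(w\cdot w')^2}{\|w\|^2\|w'\|^2}\Big)^{-1/2}\le\frac1{\sin(w,w')}.
\]
Let $q$ be the density of $\nu_\alpha$, and let $I,I'$ share $l$ indices. Suppose that the shared index $i$ belongs to group $j(i)$ in $I$ and to group $j'(i)$ in $I'$. Let $u',v',\zeta_j',w_j'$ be an independent copy of the block parameters. Then
\begin{equation}\label{eqn:overlap}
\EE[q(X_I)q(X_{I'})]\le\EE\,\Pi,\qquad \Pi:=\prod_{i\text{ shared}}\frac1{\sin(w_{j(i)},w'_{j'(i)})}.
\end{equation}

\emph{Small overlaps.} In each factor of $\Pi$ the two directions are independent and uniform. By H\"older's inequality and Lemma~\ref{lem:moments}(a), we may take $M_l=(1+4/d)^l$ for $l\le d/2$.

\emph{Large overlaps.} Let $l>d/2$ and $s=\sin(u,u')$. Condition on all parameters except $\zeta_1',\dots,\zeta_k'$, and write $\EE'$ for the conditional expectation.

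If $s\ge4\Delta$, then every sine in \eqref{eqn:overlap} is at least $s-2\Delta\ge s/2$, so $\Pi\le(2/s)^l$.

If $s<4\Delta$, we use the randomness of the $\zeta'_j$. Since $\|w'_{j'}\|\le2$,
\[
\sin(w_j,w'_{j'})=\frac{\dist(w'_{j'},\RR w_j)}{\|w'_{j'}\|}\ge\frac\tau2\dist(\zeta'_{j'},\Lambda_{j,j'}),
\]
where the affine line $\Lambda_{j,j'}$ is fixed by the conditioning. Each $\zeta'_{j'}$ occurs in at most $d-2$ factors of $\Pi$. Apply H\"older's inequality and Lemma~\ref{lem:moments}(b) to those factors, and multiply over the $k$ independent vectors $\zeta'_{j'}$. This gives $\EE'\Pi\le d^{2k}(2/\tau)^l$.

Since $2\le8\Delta/\tau\le16k^3$, in both cases
\[
\EE'\Pi\le d^{2k}(16k^3)^l\max(s,4\Delta)^{-l}\le d^{2k}(16k^3)^l\,s^{-d/2}\,\delta^{d/2-l}.
\]
By Lemma~\ref{lem:moments}(a), $\EE s^{-d/2}\le\EE s^{-(d-2)}\le d$. So for $l>d/2$ we may take
\[
M_l=d^{2k+1}(16k^3)^l\,\delta^{d/2-l}.
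\]

\emph{Summation.} We have $L/N\le k^2d/n=k^3\delta$, $L\le kd$ and $d^{2k+1}\le8^{kd}$. Therefore
\[
\sum_{d/2<l\le L}\binom Ll\Big(\frac LN\Big)^lM_l
\le2^Ld^{2k+1}(16k^6)^L\delta^{d/2}
\le(4k)^{6kd}\delta^{d/2}\le\delta^{d/4}\le\delta .
\]
Since $L\ge d$, we also have $\delta\le d/n\le L^2/(dN)$. Lemma~\ref{lem:second} with $\gamma=4/d$ and $l_0=\lfloor d/2\rfloor$ now gives the claim.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm:high}}
Multiplying an input by a positive number does not change $W_0$. We may therefore assume that the inputs are standard Gaussian. In this proof the constants in $O(\cdot)$ are universal.

Let $b=\lfloor(1-1/k)n/L\rfloor$. Since $L\le kd\le n/k$, we have $n/k\le n-bL\le2n/k$. By Lemma~\ref{lem:kl} and Theorem~\ref{thm:plant},
\begin{equation}\label{eqn:replace}
\EE\,\Phi_0(X)\le\EE\,\Phi_0(X^{(b)})+\frac{2\kappa n}{\sqrt d}.
\end{equation}
Keep a point of the $j$-th group of a block if it has level $j$ for its own block and is exterior for every other block. Let $S$ be the set of kept points. We estimate the probability of each of the two ways to fail.

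\emph{The point has the wrong level.} For $x$ in group $j$ we have $h_j(x)=0$, so
\[
h_l(x)=(j-l)\,\delta\,(v\cdot x)+\tau\,(\zeta_l-\zeta_j)\cdot x .
\]
Thus $x$ has level $j$ provided that $|v\cdot x|>k^{-2}|(\zeta_l-\zeta_j)\cdot x|$ for all $l\ne j$. Since $\EE(u\cdot v)^2=1/d$, we have $\sin(u,v)\ge1/2$ outside an event of probability at most $4/(3d)$. Condition on block parameters with $\sin(u,v)\ge1/2$. Then $v\cdot x$ has standard deviation $\sin(v,w_j)\ge1/2-\Delta\ge1/4$, and $(\zeta_l-\zeta_j)\cdot x$ has standard deviation at most $2$. By Lemma~\ref{lem:moments}(d), the probability that $x$ does not have level $j$ is at most
\[
\frac4{3d}+(k+1)\frac{16}{k^2}=O\Big(\frac1d+\frac1k\Big).
\]

\emph{The point is not exterior for another block.} The point $x$ is independent of the parameters $u,v,\zeta_l$ of the other block, so we may fix it and normalize it to $\|x\|=1$. If $x$ is not exterior, then
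\[
|u\cdot x|\le(k+1)\,\delta\,|v\cdot x|+\tau\sum_{l=0}^{k+1}|\zeta_l\cdot x| .
\]
The right side is independent of $u$. Its mean is at most $\Delta/\sqrt d$, because $\EE|v\cdot x|$ and $\EE|\zeta_l\cdot x|$ are at most $1/\sqrt d$ and $(k+2)\tau\le\delta$. By Lemma~\ref{lem:moments}(c), the event has probability at most $2\Delta$. The sum over all other blocks is at most $2\Delta n/L\le8/k$.

It follows that $\EE(n-|S|)=O(n/k+n/d)$. Each group is almost surely linearly independent. Applying Lemma~\ref{lem:chain} to the kept points of each block, with $Z$ the other kept points, and adding the networks, we get $W_0(X^{(b)}_S)\le b(k+3)$. With \eqref{eqn:replace}, this gives
\[
\EE\,\Phi_0(X)+6\le\frac{k+3}k\cdot\frac n{d-2}+\kappa n\,O\Big(\frac1k+\frac1{\sqrt d}\Big)+6
\le\Big(1+\frac Ck+\frac C{\sqrt d}\Big)\frac n{d+1}.
\]
The theorem follows from Lemma~\ref{lem:phi} and \eqref{eqn:lower}.
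\qed

\begin{corollary}\label{cor:gauss}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $d\ge2$ and $n\ge C_\varepsilon d$, and let the inputs be independent draws from a nondegenerate Gaussian distribution on $\RR^d$. Then, with probability at least $1-e^{-\varepsilon^2n/648}$,
\[
\frac n{d+1}\le W(X)\le(1+\varepsilon)\frac n{d+1}.
\]
\end{corollary}
\begin{proof}
The width $W$ is invariant under invertible affine maps, so we may take the standard Gaussian. Choose $k\ge2$ and $d_0\ge4$ with $C/k+C/\sqrt{d_0}\le\varepsilon/2$. For $d\ge d_0$, apply Theorem~\ref{thm:high} with $\varepsilon/2$. For each of the finitely many $d$ with $2\le d<d_0$, apply Theorem~\ref{thm:fixed}.
\end{proof}

\section{Concluding Remarks}

For random inputs in dimension at least two, the number of free parameters gives the interpolation threshold of a two-layer ReLU network to first order. The conclusion extends to the leaky ReLU $\max(t,\alpha t)$ with $0<\alpha<1$: a network with either activation differs from one with the other by an affine function, which costs two neurons.

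The proofs use randomness to supply the blocks. They do not decide whether the same constant is valid for \emph{every} set of inputs in general position. For the worst such set, the width lies between $n/(d+1)$ and $2\lceil n/(d+1)\rceil$. Corollary~\ref{cor:smoothed} shows that, in fixed dimension, any first-order excess over the lower bound disappears under noise of fixed size. The results also require $n/d$ to be large. Finally, they are existence statements. They give no bound on the size of the weights, and they leave open how closely an efficient algorithm can approach the threshold in high dimension.

\end{document}
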